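# Network Gradient Descent in Singular Models: Sharp Rates and a Lower Bound for Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Huang and Wang (2022) showed that, under strong convexity, network gradient descent (NGD) matches the global estimator if the learning rate is small and the network is balanced. They asked what happens when the loss is flat at the true parameter. We answer this for the standard singular models, in which the population loss grows like $\|\theta\|^{2k}$ and the global rate is $N^{-1/(2k)}$. Let $M$ clients hold $n$ observations each. On an undirected $D$-regular expander, which is perfectly balanced, NGD with learning rate $\alpha$ finds a spurious signal of size $\sqrt{\alpha/(nD)}$. For phase retrieval we identify the exact constant. No nonincreasing schedule of small learning rates gives error below order $(nDt)^{-1/(2k)}$ after $t$ iterations. Reaching the global rate therefore takes $M/D$ iterations, and this is sharp up to logarithmic factors. In contrast, the unbalanced fixed-degree network of Wu et al. attains both the rate and the iteration count of single-machine gradient descent, up to logarithmic factors, with only two neighbours per client.

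## 1. INTRODUCTION

This paper concerns the statistical accuracy of decentralized gradient descent when the Fisher information is singular. The problem has two ingredients. One is the NGD algorithm, in which each client averages the estimates of its neighbours and then takes a gradient step on its own data. The other is a population loss that is flat at the truth. Such losses arise when a signal is weak or a mixture is fitted with too many components.

On a single machine these models are well understood. If the population loss grows like $\|\theta\|^{2k}$, gradient descent reaches accuracy $N^{-1/(2k)}$ in about $N^{1-1/k}$ iterations (Dwivedi et al., 2020; Ho et al., 2020; Ren et al., 2022). The proofs compare the iterates with gradient descent on the population loss.

On a network, the precise results require curvature. Wu et al. (2022) bounded the distance from NGD to the global estimator by a multiple of $\alpha+\widehat{\rm SE}(W)$, where $\widehat{\rm SE}(W)$ measures network imbalance. Versini et al. (2026) obtained the exact first-order bias for strongly convex losses and symmetric weights. For nonconvex losses, Lian et al. (2017) and Koloskova et al. (2020) bounded the gradient norm, which locates a flat minimum only loosely. The latter also proved a lower bound for heterogeneous quadratics. Table 1 summarizes these results. In a remark and again in their conclusion, Wu et al. left open the extension to the setting of Ho et al. and Ren et al.

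**Table 1.** The closest earlier results.

| Work | Loss | Network | Conclusion |
|---|---|---|---|
| Ho et al. (2020); Ren et al. (2022) | singular | none | statistical rate and iteration count |
| Lian et al. (2017); Koloskova et al. (2020) | smooth | doubly stochastic | optimization bounds |
| Wu et al. (2022) | locally strongly convex | weakly balanced | statistical upper bound |
| Versini et al. (2026) | strongly convex | symmetric | first-order bias |
| This paper | singular | rapidly mixing, possibly unbalanced | statistical upper and lower bounds |

We find that the decisive feature of the network is how often a client's information returns to it. When it returns, the point at which the client evaluates its gradient is correlated with the client's own noise. This pushes the estimate away from the truth, and a flat loss offers little resistance. We obtain three results.

1. In phase retrieval, NGD inflates the squared signal by an explicit amount proportional to $\alpha/n$. On undirected networks the error at zero signal is therefore of order $\sqrt\alpha$, so no bound linear in $\alpha$ can extend to this model.
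2. On an undirected $D$-regular expander, $t$ iterations are worth at most order $nDt$ observations. This holds for every nonincreasing schedule of small learning rates, even one chosen after seeing the data.
3. The random fixed-degree network avoids both effects. It needs neither balance nor a polynomially small learning rate.

Several ideas come from elsewhere. Our first-order drift is an averaged form of the bias term of Versini et al. (2026). It is analogous to the reaction term of Thouless et al. (1977), and the absence of such feedback in sparse asymmetric networks goes back to Derrida et al. (1987). Leave-one-out analysis of gradient iterates appears in Ma et al. (2020). The new technical step is a remainder bound that needs no curvature and controls the feedback at every order in $\alpha$ by a single return probability.

Section 2 states the results, Section 3 applies them to concrete models, and Section 4 discusses their limits. The proofs are in the Appendix.

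## 2. METHODOLOGY

### 2.1. Network Gradient Descent

Let $O_1,\dots,O_N$ be independent and identically distributed observations, with $N=nM\ge3$. Each of $M$ clients holds $n$ of them. The parameter $\theta\in\mathbb R^p$ has fixed dimension. Given a loss $\ell(\theta;O)$, write $\mathcal L=E\ell$, and let $\mathcal L_{(m)}$ be the average loss of client $m$.

Let $W=(w_{mj})$ be a row-stochastic matrix, independent of the data. The NGD iteration is
$$
\widetilde\theta^{(t,m)}=\sum_j w_{mj}\widehat\theta^{(t,j)},\qquad
\widehat\theta^{(t+1,m)}=\widetilde\theta^{(t,m)}-\alpha_t\nabla\mathcal L_{(m)}(\widetilde\theta^{(t,m)}).\tag{2.1}
$$
All clients start from the same unit vector. A *schedule* is a sequence $\alpha_0\ge\alpha_1\ge\dots\ge0$. This includes constant rates and the constant-and-cut schedules used by Wu et al.

Except in Theorem 2, we assume that $W$ has a stationary distribution $\pi$ and that, for an integer $\tau\ge1$,
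$$
\max_m\sum_j|(W^\tau)_{mj}-\pi_j|\le N^{-4}.\tag{2.2}
$$
The network average is $\bar\theta^{(t)}=\sum_m\pi_m\widehat\theta^{(t,m)}$. Define
$$
\omega=\sup_{j\ge1}\sum_m\pi_m(W^j)_{mm},\qquad
\kappa=\sum_{j\ge1}\sum_m\pi_m\{(W^j)_{mm}-\pi_m\}.
$$
Thus $\omega$ is the largest return probability of the stationary random walk, and $\kappa$ is its expected excess number of returns. Letting $j\to\infty$ shows that $1/M\le\|\pi\|^2\le\omega$.

The letters $c,C$ denote positive constants that depend only on the statistical model. Put $\Lambda=\tau+\log N$, and write $a\lesssim b$ if $a\le\Lambda^Cb$. For the two network families in Proposition 1 below, $\Lambda=O(\log^2N)$, so this notation hides only logarithmic factors. Our standing condition is the following.

**(C0)** Both $\alpha_0$ and $\|\pi\|/\sqrt n$ are at most $\Lambda^{-C_0}$, where $C_0$ is a sufficiently large constant.

The exponents hidden in $\lesssim$ do not depend on $C_0$. The local sample size may be as small as $n=1$.

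### 2.2. The NGD Estimator versus the True Parameter

We begin with phase retrieval:
$$
Y=(X^\top\theta_0)^2+\varepsilon,\qquad \ell(\theta;X,Y)=\tfrac14\{Y-(X^\top\theta)^2\}^2.\tag{2.3}
$$
Here $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,\sigma^2)$ are independent, $\sigma>0$, and $\|\theta_0\|\le1$. The sign is not identified, so we use $d(\theta,\theta_0)=\min_\pm\|\theta\pm\theta_0\|$.

At $\theta_0=0$, the global estimator has empirical loss no larger than that of the origin, which shows that its norm is $O_p(N^{-1/4})$. No estimator is uniformly better. Indeed, the sample distributions at $0$ and at $\theta_0$ have Kullback–Leibler divergence $3N\|\theta_0\|^4/(2\sigma^2)$.

**Theorem 1 (Signal Inflation).** *Assume (2.3), (C0) and a constant rate $\alpha>0$. If $\theta_0\ne0$, let the initial value make an angle of at most $\pi/4$ with $\theta_0$ or $-\theta_0$. Define*
$$
b=\frac{(p+2)\sigma^2\alpha\kappa}{3n},\qquad
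\Delta=\frac{\|\pi\|}{\sqrt n}+\frac{\alpha^2\omega+\alpha(\alpha+\omega)\|\theta_0\|^2}{n},\qquad
S=\frac{\|\pi\|}{\sqrt n}+\frac{\alpha\omega}{n}.
$$
*With probability at least $1-1/N$, for all $t\ge\Lambda^C\sqrt N/\alpha$,*
$$
\Big|\|\bar\theta^{(t)}\|^2-\|\theta_0\|^2-b\Big|\lesssim\Delta,\tag{2.4}
$$
$$
\max_m d(\widehat\theta^{(t,m)},\theta_0)\lesssim\min\Big\{\sqrt S,\frac S{\|\theta_0\|}\Big\}+\frac{\alpha\|\theta_0\|}{\sqrt n}.\tag{2.5}
$$
*Moreover, $\max_m\|\widehat\theta^{(t,m)}-\bar\theta^{(t)}\|\lesssim\alpha(\|\bar\theta^{(t)}\|+1/N)/\sqrt n$.*

Appendix B.2 contains the proof. The inflation $b$ depends on the number of clients only through $\kappa$. Since the clients nearly agree on the inflated value, averaging their final estimates does not remove it.

### 2.3. Network Structures

We evaluate $\tau$, $\omega$ and $\kappa$ for two families of networks.

**Case 1 (Undirected Regular Network).** Here $W=A/D$, where $A$ is the adjacency matrix of a simple undirected $D$-regular graph. The network is perfectly balanced, with $\widehat{\rm SE}(W)=0$. We call it an *expander* if all eigenvalues but one have modulus at most $1-\gamma$, for a fixed $\gamma>0$.

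**Case 2 (Fixed-Degree Network).** Each client independently samples $D$ other clients without replacement and gives each weight $1/D$. Wu et al. showed that $E\widehat{\rm SE}^2(W)=1/D-1/(M-1)$. For fixed $D$, this network violates their weak balance condition.

**Proposition 1.**

*(a) In Case 1, if (2.2) holds and $M\ge6D$, then $\|\pi\|^2=1/M$, $\omega=1/D$ and $\kappa\ge1/(4D)$. For expanders one may take $\tau=O(\log N)$. If also $D\ge3$ is fixed and the girth tends to infinity, then $\kappa\to1/(D-2)$.*

*(b) In Case 2, fix $D\ge2$ and let $M\to\infty$. With probability tending to one, (2.2) holds with $\tau=O(\log^2N)$, and $\omega\lesssim1/M$.*

Appendix B.3 contains the proof. Substituting these values into Theorem 1 gives the following comparison.

**Corollary 1.** *The following hold on the events, and for the iterations, specified in Theorem 1 and Proposition 1.*

*(a) On an undirected expander with $M\ge6D$, if $\theta_0=0$ and $\alpha\ge\Lambda^CD\sqrt{n/M}$, then every client satisfies*
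$$
\|\widehat\theta^{(t,m)}\|^2=\{1+O(1/\log N)\}\frac{(p+2)\sigma^2\alpha\kappa}{3n}.
$$

*(b) On the fixed-degree network, every client satisfies*
$$
d(\widehat\theta^{(t,m)},\theta_0)\lesssim\min\Big\{N^{-1/4},\frac{1}{\sqrt N\|\theta_0\|}\Big\}+\frac{\alpha\|\theta_0\|}{\sqrt n}.
$$

At $\theta_0=0$ all local gradients vanish, so the right-hand side of the bound in Theorem 3 of Wu et al. is zero. Part (a) shows that NGD is nevertheless at distance at least $c\sqrt{\alpha/(nD)}$ from the global estimator. Their bound therefore cannot hold in this model with any constant.

For stable solutions, the obstruction extends to all undirected regular networks, however slowly they mix.

**Theorem 2 (Arbitrary Undirected Regular Networks).** *Assume (2.3) with $\theta_0=0$. Let $W$ be any matrix in Case 1, fix $R>0$, and use a constant rate $0<\alpha\le(\log N)^{-3}$. The following holds with probability tending to one as $N\to\infty$. Every fixed point of (2.1) with $\max_m\|\widehat\theta^{(m)}\|\le R$, whose Jacobian has spectral radius at most one, satisfies*
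$$
\frac1M\sum_m\|\widehat\theta^{(m)}\|^2\ge\frac{c\,\alpha}{nD\log^2N}-\frac1{\sqrt N}.
$$

Appendix B.4 contains the proof.

### 2.4. General Loss Functions

We next give the comparison with population gradient descent that Wu et al. asked for. Fix an integer $k\ge2$ and assume the following.

**(C1)** The loss is smooth in $\theta$, its derivatives of orders $1,\dots,k-1$ vanish at $\theta=0$, and $\nabla^3\mathcal L(0)=0$. For each $j\ge1$ there is a constant $C_j$ such that $\sup_{\|\theta\|\le6}\|\nabla^j\ell(\theta;O)\|$ has $L^q$ norm at most $C_jq^{C_j}$ for all $q\ge2$.

Model (2.3) satisfies (C1) with $k=2$, uniformly in $\|\theta_0\|\le1$. Write
$$
T(\theta)=\operatorname{tr}\operatorname{cov}\{\nabla\ell(\theta;O)\},\qquad \mu=\|\nabla^2\mathcal L(0)\|,
$$
$$
r_t=\max\{\|\bar\theta^{(t)}\|,1/N\},\qquad z_t=r_t^{k-2}/\sqrt n.
$$

**Theorem 3 (Reduction to a Population Recursion).** *Assume (C1). On an event of probability at least $1-1/N$, the following holds simultaneously for all schedules satisfying (C0). As long as $\bar\theta^{(0)},\dots,\bar\theta^{(t)}$ have norm at most $3$,*
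$$
\bar\theta^{(t+1)}=\bar\theta^{(t)}-\alpha_t\nabla\mathcal L(\bar\theta^{(t)})+\frac{\alpha_t^2\kappa}{2n}\nabla T(\bar\theta^{(t)})+\mathcal R_t,\tag{2.6}
$$
$$
\|\mathcal R_t\|\le r_t\Big[\Lambda^C\alpha_t\big\{z_t\|\pi\|+\alpha_t^2z_t^2(\omega+\mu+r_t^2)\big\}+h_t\Big].\tag{2.7}
$$
*Here $h_t\ge0$ and $\sum_th_t\lesssim\alpha_0^2$. For a constant schedule, $h_t=0$ when $t\ge\Lambda^2$. In addition,*
$$
\|\bar\theta^{(t+1)}-\bar\theta^{(t)}\|\lesssim\alpha_tr_t,\qquad
\max_m\|\widehat\theta^{(t+1,m)}-\bar\theta^{(t+1)}\|\lesssim\alpha_0z_tr_t.\tag{2.8}
$$

Appendix B.1 contains the proof. To leading order, the network average descends the modified loss $\mathcal L-\alpha_t\kappa T/(2n)$. When $\kappa>0$, it is attracted to parameters at which the gradients are noisy.

### 2.5. Learning Rate Schedules

Now let the truth be a singular point at the origin, in the following sense.

**(C2)** For $\|\theta\|\le3$,
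$$
\theta^\top\nabla\mathcal L(\theta)\ge c\|\theta\|^{2k},\qquad
\|\nabla\mathcal L(\theta)\|\le C\|\theta\|^{2k-1},\qquad
\theta^\top\nabla T(\theta)\ge c\|\theta\|^{2k-2}-C\|\theta\|^{2k}.
$$

**Theorem 4 (Matching Upper and Lower Bounds).** *Assume (C0)–(C2). The following hold on the event of Theorem 3.*

*(a) For a constant rate $\alpha>0$ and all $t\ge1$,*
$$
\max_m\|\widehat\theta^{(t,m)}\|\lesssim(\alpha t)^{-1/(2k-2)}+\Big(\frac{\|\pi\|^2}{n}\Big)^{1/(2k)}+\Big(\frac{\alpha\omega}{n}\Big)^{1/2}.
$$

*(b) On an undirected $D$-regular network with $M\ge6D$, every schedule satisfies*
$$
\min_m\|\widehat\theta^{(t,m)}\|\ge c\,(nDt)^{-1/(2k)}\qquad\text{for }1\le t\le M/(D\Lambda^C).
$$

*(c) On the same networks, a constant rate $\alpha\ge\Lambda^CnDN^{-1/k}$ gives $\min_m\|\widehat\theta^{(t,m)}\|\ge c\sqrt{\alpha/(nD)}$ for all $t$.*

Appendix B.5 contains the proof. The bound in (b) is the statistical rate for a sample of size $nDt$. On an expander, every client has received information from all $N$ observations after $O(\log M)$ iterations. Its accuracy is nevertheless no better than the rate obtained by reading $D$ new local datasets per iteration.

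The bound is sharp up to powers of $\Lambda$. Part (a) attains it at time $t$ with $\alpha=(nD)^{1-1/k}t^{-1/k}$, whenever this rate satisfies (C0).

## 3. WORKED EXAMPLES

**Example 1 (Regression with a Polynomial Link).** Let $Y=(X^\top\theta_0)^k+\varepsilon$ with $\theta_0=0$ and with $X,\varepsilon$ as in (2.3). Take $\ell=\{Y-(X^\top\theta)^k\}^2/(2k)$. Then
$$
\nabla\mathcal L(\theta)=(2k-1)!!\,\|\theta\|^{2k-2}\theta,\qquad T(\theta)=c_1\|\theta\|^{2k-2}+c_2\|\theta\|^{4k-2}
$$
with $c_1,c_2>0$. Every derivative of $\ell$ is a polynomial in Gaussian variables, so (C1) and (C2) hold.

**Example 2 (Over-Specified Gaussian Mixture).** Fit $\frac12N(\theta,I_p)+\frac12N(-\theta,I_p)$ to $X\sim N(0,I_p)$. Up to terms free of $\theta$, the negative log-likelihood is $\ell=\|\theta\|^2/2-\log\cosh(X^\top\theta)$. Gaussian integration by parts gives $\nabla\mathcal L(\theta)=\theta\,E\tanh^2(X^\top\theta)$. The function $T$ is smooth and even, with quadratic part $(p+1)\|\theta\|^2$. Hence (C1) and (C2) hold with $k=2$.

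Table 2 lists the consequences for both examples when $M\ge\Lambda^CD^kn^{k-1}$. This is the regime of many clients with small local samples.

**Table 2.** Reaching accuracy $N^{-1/(2k)}$, with logarithmic factors omitted.

| Network | Balanced | Constant learning rate | Iterations |
|---|---|---|---|
| Single machine (Ho et al., 2020) | – | $1$ | $N^{1-1/k}$ |
| Undirected expander | yes | at most $nDN^{-1/k}$ | $M/D$, necessary and sufficient |
| Fixed-degree, $D\ge2$ | no | $1$ | $N^{1-1/k}$ suffice |

The advantage of the fixed-degree network persists when the signal strength is unknown. In model (2.3), take $\alpha=(n/M)^{1/4}$. Up to logarithms, Corollary 1(b) gives the minimax rate $N^{-1/4}$ for every $\|\theta_0\|\le1$ after $n^{1/4}M^{3/4}$ iterations. An undirected expander of fixed degree needs $M$ iterations already at $\theta_0=0$.

## 4. CONCLUDING REMARKS

The theory of NGD extends to singular models, with return probabilities taking over the role of balance in determining the rate. Undirected links send each client's noise back to it. This creates an error of order $\sqrt\alpha$ and limits what a decreasing schedule can achieve. Random directed links avoid the problem.

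The results have several limits. Apart from the constant in (2.4), the bounds match only up to logarithmic factors, and learning rates above the threshold in (C0) are not treated. The data are assumed identically distributed. We obtain no useful bound for slowly mixing directed networks, such as the circle, or for the periodic central-client network. Finally, Theorem 4(b) uses the monotonicity of the schedule. It does not cover methods that insert many pure averaging rounds between gradient steps in order to imitate a single machine (Berahas et al., 2019).

## APPENDIX A. TECHNICAL LEMMAS

We assume (C0) and (C1). For an array $y=(y_1,\dots,y_M)$ of vectors, let $\|y\|_\infty=\max_m\|y_m\|$, and let $|y|$ be the vector of their norms. Matrices of size $M$ act on the client index. For such matrices, $|\cdot|$ and inequalities are entrywise, and $\|\cdot\|_\infty$ is the largest absolute row sum.

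The symbol $\widetilde O(a)$ denotes a quantity of norm $\lesssim a$. By (C0), any quantity that is $\widetilde O(\alpha_0)$ may be taken smaller than any fixed negative power of $\Lambda$. For $\|\theta\|\le3$, put $r=\max\{\|\theta\|,1/N\}$ and $z=r^{k-2}/\sqrt n$. Note that $z\le C$.

**Lemma 1.** *There are i.i.d. smooth vector fields $e_1,\dots,e_M$ such that, with probability at least $1-N^{-19}$, $e_m=\nabla\mathcal L_{(m)}-\nabla\mathcal L$ for all $m$. For $\|x\|\le2r$ they always satisfy*
$$
\|e_m(x)\|\lesssim zr,\qquad\|\nabla e_m(x)\|\lesssim z,\qquad\|\nabla^2e_m(x)\|\lesssim\min\{1,z/r\}.\tag{A.1}
$$
*Their moments satisfy*
$$
Ee_m(x)=O(N^{-10}zr),\qquad E\{\nabla e_m(\theta)e_m(\theta)\}=\frac{\nabla T(\theta)}{2n}+O(N^{-10}zr).\tag{A.2}
$$

*Proof.* Let $\zeta_m$ be the $C^k$ norm of $\nabla\mathcal L_{(m)}-\nabla\mathcal L$ on the ball of radius $6$. Sobolev's inequality bounds $\zeta_m$ by a sum of integrals of the norms of finitely many derivatives. The Minkowski and Marcinkiewicz–Zygmund inequalities then give $\|\zeta_m\|_{L^q}\le Cq^C/\sqrt n$.

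Taking $q=20\log N$ shows that $P(\zeta_m>\Lambda^C/\sqrt n)\le N^{-20}$. Set $e_m=0$ on this event, and $e_m=\nabla\mathcal L_{(m)}-\nabla\mathcal L$ otherwise. Taylor's formula at the origin gives (A.1).

Without the truncation, $Ee_m=0$ and $E\|e_m\|^2=T/n$. Differentiating the second identity gives (A.2) without error terms. The Cauchy–Schwarz inequality bounds the effect of truncation as stated. ∎

From now on, put $g_m=\nabla\mathcal L+e_m$. Then $g_m(0)=0$, and its first two derivatives are $\widetilde O(1)$ on the ball of radius $6$. Let $L\lesssim1$ be a common nonrandom Lipschitz constant for these fields and for $\nabla\mathcal L$. We may assume $\Lambda^{-C_0}L\le1/(6\tau)$. Define
$$
W_0=W-\mathbf 1\pi^\top,\qquad Z=\sum_{j\ge1}W_0^j,\qquad\Gamma=\sum_{i\ge1}(6\tau)^{1-i}|Z|^i.
$$
Then $Z\mathbf 1=0$, $\pi^\top Z=0$ and $\kappa=\sum_m\pi_mZ_{mm}$. Also $|Z|\le\Gamma$ and $|Z|\Gamma\le6\tau\Gamma$.

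**Lemma 2.** *We have $\|Z\|_\infty\le3\tau$, and*
$$
(\pi^\top\Gamma)_j\lesssim\pi_j+N^{-4},\qquad|\kappa|\le\sum_m\pi_m\Gamma_{mm}\lesssim\omega,\qquad\kappa\ge-3\tau\|\pi\|^2.
$$

*Proof.* For $j\ge1$, $W_0^j=W^j-\mathbf 1\pi^\top$ and $W_0^{j+1}=WW_0^j$. Thus (2.2) gives $\|W_0^j\|_\infty\le N^{-4\lfloor j/\tau\rfloor}$ for $j\ge\tau$. It follows that $|Z|\le2\tau P+B$, where
$$
P=\frac1{2\tau}\sum_{j=1}^\tau(W^j+\mathbf 1\pi^\top),\qquad B=\sum_{j>\tau}|W_0^j|,\qquad\|B\|_\infty\le2\tau N^{-4}.
$$
This proves the first claim. It also gives $|Z|^i\le(2\tau P)^i+B_i$, with $\|B_i\|_\infty\le i(3\tau)^{i-1}\|B\|_\infty$.

Each $P^i$ is a convex combination of $\mathbf 1\pi^\top$ and positive powers of $W$. Hence $\pi^\top P^i=\pi^\top$ and $\sum_m\pi_m(P^i)_{mm}\le\omega$. Summing over $i$ and using $\omega\ge1/N$ proves the bounds on $\Gamma$.

Finally, each of the first $\tau$ terms in the definition of $\kappa$ is at least $-\|\pi\|^2$. The remaining terms sum to at least $-\|B\|_\infty$. ∎

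The next lemma describes the disagreement among clients when their average is held at $\theta$. Write $F_m(\theta,\delta)=g_m(\theta+\delta_m)-\nabla\mathcal L(\theta)$.

**Lemma 3.** *For $\|\theta\|\le3$ and $0\le\alpha\le\Lambda^{-C_0}$, the equation*
$$
\delta=-\alpha ZF(\theta,\delta)\tag{A.3}
$$
*has a unique solution $\delta(\theta,\alpha)$ with $\|\delta\|_\infty\le r$. It satisfies $\pi^\top\delta=0$, $\delta=W_0\{\delta-\alpha F(\theta,\delta)\}$, and*
$$
\|\delta\|_\infty\lesssim\alpha zr,\qquad\|\partial_\theta\delta\|_\infty\lesssim\alpha z,\qquad\|\partial_\alpha\delta\|_\infty\lesssim zr.
$$

*Proof.* For $\|\delta\|_\infty\le r$, Lemma 1 gives
$$
\|F\|_\infty\lesssim zr+\|\delta\|_\infty,\qquad\|\partial_\theta F\|_\infty\lesssim z+\|\delta\|_\infty.\tag{A.4}
$$
The right side of (A.3) therefore maps this ball into itself, with Lipschitz constant $3\tau\alpha L\le1/2$. The contraction principle gives the solution and the first bound. Implicit differentiation gives the other two. The identities follow from $\pi^\top Z=0$ and $Z=W_0+W_0Z$. ∎

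**Lemma 4.** *Let $V(\theta,\alpha)=\sum_m\pi_mg_m(\theta+\delta_m(\theta,\alpha))$. With probability at least $1-N^{-2}$, uniformly over the range in Lemma 3,*
$$
V(\theta,\alpha)=\nabla\mathcal L(\theta)-\frac{\alpha\kappa}{2n}\nabla T(\theta)+\widetilde O\big(zr\|\pi\|+\alpha^2z^2r(\omega+r^2)\big).
$$

*Proof.* Since $\pi^\top\delta=0$ and $\nabla^3\mathcal L(0)=0$, Taylor's formula gives
$$
\sum_m\pi_m\nabla\mathcal L(\theta+\delta_m)=\nabla\mathcal L(\theta)+\widetilde O(\alpha^2z^2r^3).
$$
It remains to study $U=\sum_m\pi_me_m(\theta+\delta_m)$. We first fix $(\theta,\alpha)$.

*Step 1: concentration.* Replace $e_j$ by another field obeying (A.1), and let $u$ be the resulting change in $\delta$. Let $\mathbf 1_j$ be the $j$th coordinate vector. Equation (A.3) gives
$$
|u|\le|Z|\big\{(6\tau)^{-1}|u|+\Lambda^C\alpha zr\,\mathbf 1_j\big\}.
$$
Iterating this inequality yields
$$
\|u_m\|\lesssim\alpha zr\,\Gamma_{mj}.\tag{A.5}
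$$
By Lemma 2, $U$ changes by
$$
\widetilde O\big(\pi_jzr+\alpha z^2r(\pi^\top\Gamma)_j\big)=\widetilde O\big(zr(\pi_j+N^{-4})\big).
$$
A function of independent variables with bounded differences $c_j$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum_jc_j^2)$ (McDiarmid, 1989). Apply this to each coordinate of $U$. For any fixed $A$, we get $\|U-EU\|\lesssim zr\|\pi\|$ with probability at least $1-N^{-A}$.

*Step 2: the mean.* Let $\delta^{[m]}$ solve (A.3) with $e_m$ replaced by zero, and put $u=\delta-\delta^{[m]}$. Subtracting the two equations gives
$$
\|u_m+\alpha Z_{mm}e_m(\theta+\delta_m)\|\le\alpha L(|Z||u|)_m\lesssim\alpha^2zr\,\Gamma_{mm}.
$$
The last step uses (A.5) and $|Z|\Gamma\le6\tau\Gamma$. By (A.1) and Lemma 3, it follows that
$$
u_m=-\alpha Z_{mm}e_m(\theta)+\widetilde O(\alpha^2zr\,\Gamma_{mm}).
$$
On the segment from $\theta+\delta_m^{[m]}$ to $\theta+\delta_m$, the derivative of $e_m$ equals $\nabla e_m(\theta)+\widetilde O(\alpha z^2)$. Consequently,
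$$
e_m(\theta+\delta_m)=e_m(\theta+\delta^{[m]}_m)-\alpha Z_{mm}\nabla e_m(\theta)e_m(\theta)+\widetilde O(\alpha^2z^2r\,\Gamma_{mm}).
$$
The array $\delta^{[m]}$ is independent of $e_m$. Take expectations using (A.2), multiply by $\pi_m$, and sum using Lemma 2. This gives
$$
EU=-\frac{\alpha\kappa}{2n}\nabla T(\theta)+\widetilde O(\alpha^2z^2r\omega+N^{-10}zr).
$$

*Step 3: uniformity.* All terms in the lemma, including the error bound, have Lipschitz constant $\widetilde O(1)$ in $(\theta,\alpha)$. Also $zr\|\pi\|\ge N^{-k}$. It therefore suffices to apply Steps 1 and 2 on a net of mesh $N^{-k}$, which has at most $N^C$ points. ∎

## APPENDIX B. PROOFS OF THE MAIN RESULTS

### B.1. Proof of Theorem 3

Work on the events of Lemmas 1 and 4, which do not depend on the schedule. Put
$$
d^t_m=\widetilde\theta^{(t,m)}-\bar\theta^{(t)},\qquad v_t=\sum_m\pi_mg_m(\widetilde\theta^{(t,m)}).
$$
Then $d^0=0$, $\pi^\top d^t=0$, and
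$$
\bar\theta^{(t+1)}=\bar\theta^{(t)}-\alpha_tv_t,\qquad d^{t+1}=W_0\{d^t-\alpha_tF(\bar\theta^{(t)},d^t)\}.\tag{B.1}
$$
We use the norm $\|y\|_*=\sum_{j\ge0}2^{j/\tau}\|W_0^jy\|_\infty$. It satisfies
$$
\|y\|_\infty\le\|y\|_*\le C\tau\|y\|_\infty,\qquad\|W_0y\|_*\le\Big(1-\frac1{2\tau}\Big)\|y\|_*.
$$

*Step 1: disagreement.* If $\|d^t\|_\infty\le r_t$, then $\|v_t\|\lesssim r_t$. Hence $r_{t+1}/r_t$ and $z_{t+1}/z_t$ are $1+\widetilde O(\alpha_0)$. By (A.4) and (B.1), the ratio $D_t=\|d^t\|_*/(z_tr_t)$ then obeys
$$
D_{t+1}\le\Big(1-\frac1{4\tau}\Big)D_t+\widetilde O(\alpha_0).
$$
By induction, $D_t\lesssim\alpha_0$, which in turn keeps $\|d^t\|_\infty\le r_t$. Since
$$
\widehat\theta^{(t+1,m)}-\bar\theta^{(t+1)}=d_m^t-\alpha_t(F_m-\pi^\top F),
$$
with $F$ evaluated at $(\bar\theta^{(t)},d^t)$, we obtain (2.8).

*Step 2: tracking.* Put $\delta^t=\delta(\bar\theta^{(t)},\alpha_t)$, $V_t=V(\bar\theta^{(t)},\alpha_t)$ and $y^t=d^t-\delta^t$. Between $\bar\theta^{(t)}+\delta_m^t$ and $\bar\theta^{(t)}+d_m^t$, we have $\nabla g_m=\nabla^2\mathcal L(\bar\theta^{(t)})+\widetilde O(z_t)$. The common term contributes nothing to the average, because $\pi^\top y^t=0$. Hence
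$$
\|v_t-V_t\|\lesssim z_t\|y^t\|_\infty.\tag{B.2}
$$
Let $A_t=\mu+r_t^2+\omega+\|\pi\|$. Lemma 4 and (C1) give $\|V_t\|\lesssim r_tA_t$. Lemma 3 then gives
$$
\|\delta^{t+1}-\delta^t\|_\infty\lesssim\alpha_t^2z_t(r_tA_t+\|y^t\|_\infty)+(\alpha_t-\alpha_{t+1})z_tr_t.
$$
By (B.1) and the identity for $\delta$ in Lemma 3,
$$
y^{t+1}=W_0y^t+\widetilde O(\alpha_t\|y^t\|_\infty)+\delta^t-\delta^{t+1}.
$$
Thus $Y_t=\|y^t\|_*/(z_tr_t)$ satisfies $Y_0\lesssim\alpha_0$ and, for some $K\lesssim1$,
$$
Y_{t+1}\le\Big(1-\frac1{4\tau}\Big)Y_t+K(\alpha_t^2A_t+\alpha_t-\alpha_{t+1}).
$$
Put $H_t=\max\{Y_t-8\tau K\alpha_t^2A_t,\,0\}$. Since $\{1-1/(8\tau)\}A_t\le A_{t+1}\le C$, we get
$$
H_{t+1}\le\Big(1-\frac1{4\tau}\Big)H_t+\widetilde O(\alpha_t-\alpha_{t+1}).
$$
The differences $\alpha_t-\alpha_{t+1}$ sum to at most $\alpha_0$, so $\sum_tH_t\lesssim\alpha_0$.

*Step 3: conclusion.* By (B.2), $\|v_t-V_t\|\lesssim z_t^2r_t(\alpha_t^2A_t+H_t)$. Together with Lemma 4, this proves (2.6) and (2.7) with $h_t=\Lambda^C\alpha_tH_t$. For a constant schedule and $t\ge\Lambda^2\ge4\tau\log N$, we have $H_t\lesssim1/N$. Then $z_t^2H_t\lesssim z_t\|\pi\|$, so we may set $h_t=0$. ∎

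**Barriers.** Write $\rho_t=\|\bar\theta^{(t)}\|$. Both $\sum_th_t$ and $|r_{t+1}/r_t-1|$ are as small as we wish. Hence the following hold for any level $a\ge2/N$.

- If $\rho_{t+1}\le(1+h_t)\rho_t$ whenever $\rho_t>a$, then once $\rho_t\le a$, it stays below $1.1a$.
- If $\rho_{t+1}\ge(1-h_t)\rho_t$ whenever $a/2\le\rho_t<a$, then once $\rho_t\ge a$, it stays above $0.9a$.

### B.2. Proof of Theorem 1

Put $\nu=\|\theta_0\|^2$, $s_t=\rho_t^2$ and $\eta=\alpha(\alpha+\omega)/n$. Gaussian moment identities give
$$
\nabla\mathcal L(\theta)=(3\|\theta\|^2-\nu)\theta-2\theta_0\theta_0^\top\theta,\qquad T(\theta)=(p+2)\sigma^2\|\theta\|^2+Q(\theta).
$$
The polynomial $Q$ is homogeneous of degree six in $(\theta,\theta_0)$ and at least quadratic in $\theta$. Thus $\|\nabla Q(\theta)\|\le C\|\theta\|(\|\theta\|^2+\nu)^2$. Also $\mu=3\nu$.

By Lemma 2, the negative part of $b$ is $\widetilde O(\Delta)$. We absorb it into the remainder and assume $b\ge0$. For $1/N\le\rho_t\le3$, Theorem 3 becomes
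$$
\bar\theta^{(t+1)}=G_t\bar\theta^{(t)}+\mathcal R_t',\qquad G_t=\{1+\alpha(\nu+3b-3s_t)\}I+2\alpha\theta_0\theta_0^\top.
$$
Here $\|\mathcal R'_t\|\le\rho_t\{K\alpha(\Delta+\eta s_t)+h_t\}$ for some $1\le K\lesssim1$.

*Step 1: descent.* Let $s^\dagger=2(\nu+b+K\Delta)$, which is at most $3$ by (C0). If $s_t>s^\dagger$, then $\rho_{t+1}/\rho_t\le1-\alpha s_t+h_t$. The upper barrier keeps $\rho_t<3$ for all $t$.

Let $t_1$ be the first time with $s_t\le s^\dagger$. Taking logarithms gives $\sum_{t<t_1}\alpha s_t\le C\log N$, so $t_1\lesssim1/(\alpha\Delta)$. After $t_1$ we have $s_t\le2s^\dagger$.

Set $\bar\Delta=K(\Delta+2\eta s^\dagger)$ and $h_t'=h_t+K\eta\alpha s_t1\{t<t_1\}$. Since $\eta s^\dagger\lesssim\Delta$,
$$
\|\mathcal R_t'\|\le\rho_t(\alpha\bar\Delta+h_t'),\qquad\Delta\le\bar\Delta\lesssim\Delta,\qquad\sum_th_t'\lesssim\alpha.
$$
Moreover, $h_t'=0$ for $t\ge\max\{t_1,\Lambda^2\}$.

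Let $\varphi_t$ be the angle between $\bar\theta^{(t)}$ and the line through $\theta_0$, with $\varphi_t=0$ if either vector is zero. We show that after $\widetilde O(1/(\alpha\Delta))$ steps,
$$
|s_t-\nu-b|\lesssim\Delta,\qquad\nu\varphi_t\lesssim\Delta.\tag{B.3}
$$
Fix a large constant $C_1$. If $\nu+b<C_1\bar\Delta$, then (B.3) already holds after $t_1$. Assume therefore that $\nu+b\ge C_1\bar\Delta$. The smallest eigenvalue of $G_t$ shows that $\rho_{t+1}/\rho_t\ge1-h_t'$ when $N^{-2}\le s_t\le(\nu+b)/6$. The lower barrier, applied with $h_t'$, keeps $\rho_t\ge1/N$ for all $t$.

*Step 2: the angle.* If $\nu<C_1\bar\Delta$, then $\nu\varphi_t\le C\bar\Delta$ trivially. Otherwise, note that $G_t$ multiplies $\tan\varphi_t$ by at most $1-\alpha\nu$. While $\varphi_t\le\pi/3$, this gives
$$
\varphi_{t+1}\le(1-c\alpha\nu)\varphi_t+C(\alpha\bar\Delta+h_t').
$$
Since $\varphi_0\le\pi/4$ and $C_1$ is large, the angle never exceeds $\pi/3$. Hence $\nu\varphi_t\le C\bar\Delta$ and $h_t'=0$ after some time $t_2\lesssim1/(\alpha\Delta)$.

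*Step 3: the norm.* The ratio $\|G_t\bar\theta^{(t)}\|/\rho_t$ lies between the Rayleigh quotient of $G_t$ at $\bar\theta^{(t)}$ and its largest eigenvalue. These differ by $2\alpha\nu\sin^2\varphi_t$. Thus, for $t\ge t_2$,
$$
s_{t+1}=s_t\{1+3\alpha(\nu+b-s_t)+O(\alpha\bar\Delta)\}^2.
$$
Fix a large constant $C_2$. While $|s_t-\nu-b|>C_2\bar\Delta$, each step moves $\log s_t$ towards $\log(\nu+b)$ by at least $\alpha\bar\Delta$, without overshooting. After $C\log N/(\alpha\bar\Delta)$ further steps, $s_t$ remains within $2C_2\bar\Delta$ of $\nu+b$. This proves (B.3). Since $\Delta\ge N^{-1/2}$, it also proves (2.4).

Finally, $b+\Delta\lesssim S+\alpha^2\nu/n$. Hence (B.3) gives
$$
d(\bar\theta^{(t)},\theta_0)\le|\rho_t-\sqrt\nu|+\sqrt\nu\,\varphi_t\lesssim\min\{\sqrt S,S/\sqrt\nu\}+\alpha\sqrt{\nu/n}.
$$
Combining this with (2.8) proves the remaining claims. ∎

### B.3. Proof of Proposition 1

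(a) The matrix $W$ is symmetric, so $\pi$ is uniform. We have $\operatorname{tr}W=0$ and $\operatorname{tr}W^j\le\operatorname{tr}W^2=M/D$ for $j\ge2$. Thus $\omega=1/D$. Summing over the eigenvalues other than $1$ gives
$$
\kappa=\frac1M\sum\frac\lambda{1-\lambda}\ge\frac1M\sum\Big(\lambda+\frac{\lambda^2}2\Big)=\frac1{2D}-\frac3{2M}\ge\frac1{4D}.
$$
For an expander, $\|W_0^j\|_\infty\le\sqrt M(1-\gamma)^j$, which gives $\tau=O(\log N)$.

The $j$th term of $\kappa$ has modulus at most $(1-\gamma)^j$. If the girth diverges, dominated convergence shows that $\kappa$ tends to the expected number of returns on the $D$-regular tree. The walk on that tree returns with probability $1/(D-1)$, so this expectation is $1/(D-2)$.

(b) We use the following special case of Theorem 1 of Bordenave et al. (2019). Suppose each row of $W$ is uniform on an independent, uniformly chosen $D$-subset of $\{1,\dots,M\}$, with $D\ge2$ fixed. Then, with probability tending to one, the stationary distribution is unique and $\|W_0^j\|_\infty\le1/2$ at $j=\lceil2\log M/\log D\rceil$.

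Case 2 is this model conditioned on having no self-loops. That event has probability $(1-D/M)^M\to e^{-D}>0$, so the conclusion carries over. By submultiplicativity, (2.2) holds for a nonrandom $\tau=O(\log M\log N)$.

Now start a walk at a uniformly chosen client, and average over the network as well. Until the walk first revisits a client, each step is uniform on the other $M-1$ clients. A revisit within $2\tau$ steps therefore has probability at most $2\tau^2/(M-1)$. With $q^\top=M^{-1}\mathbf 1^\top W^\tau$, this gives
$$
E\sum_{j=1}^\tau\sum_mq_m(W^j)_{mm}\le\frac{2\tau^3}{M-1}.
$$
By Markov's inequality, the double sum is at most $\tau^3\log N/M$ with probability tending to one. By (2.2), replacing $q$ by $\pi$ changes each inner sum by at most $N^{-4}$. For $j>\tau$, the return probability differs from its value at $\tau$ by at most $2N^{-4}$. Hence $\omega\lesssim1/M$. ∎

### B.4. Proof of Theorem 2

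Let $x=W\widehat\theta$ be the array of neighbourhood averages at the fixed point. The local Hessians there are
$$
\Xi_m+\frac3n\sum_i(X_i^\top x_m)^2X_iX_i^\top,\qquad\text{where }\ \Xi_m=-\frac1n\sum_i\varepsilon_iX_iX_i^\top.
$$
Both sums run over the observations of client $m$. With probability tending to one, $\max_i(\|X_i\|^4+|\varepsilon_i|\|X_i\|^2)\le C\log^2N$.

Let $B$ and $B_0$ be block diagonal, with blocks $I-\alpha\nabla^2\mathcal L_{(m)}(x_m)$ and $I-\alpha\Xi_m$ respectively. Both equal $I+o(1)$ in operator norm. The Jacobian $BW$ is similar to the symmetric matrix $B^{1/2}WB^{1/2}$. Its spectral radius is at most one, so
$$
W\preceq B^{-1}\preceq B_0^{-1}+C\alpha\log^2N\,\operatorname{diag}(\|x_m\|^2I_p).\tag{B.4}
$$
Use the inner product $\langle y,y'\rangle=M^{-1}\sum_my_m^\top y_m'$. Fix a unit vector $v$, regarded also as a constant array. Put
$$
\xi_m=\Xi_mv,\qquad w=WB_0v=v-\alpha W\xi,\qquad y=B_0w.
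$$
Then $\|y\|_\infty\le2$ and $Wy-w=-\alpha WB_0W\xi$. Therefore
$$
\begin{aligned}
\langle y,(W-B_0^{-1})y\rangle&=-\alpha\langle v-\alpha W\xi-\alpha WB_0W\xi,\;B_0W\xi\rangle\\
&=-\alpha\langle v,\xi\rangle+\alpha^2\langle\xi,(W+W^2+W^3)\xi\rangle+o(\alpha^2)\langle\xi,W^2\xi\rangle.
\end{aligned}
$$
The $\xi_m$ are i.i.d. and centred, with $E\|\xi_m\|^2=(p+2)\sigma^2/n$ and $E\|\xi_m\|^4\le C/n^2$. Since $\|W^j\|_F^2\le M$, Chebyshev's inequality gives
$$
\langle v,\xi\rangle=O_p(N^{-1/2}),\qquad\langle\xi,W^j\xi\rangle=\frac{(p+2)\sigma^2\operatorname{tr}W^j}{nM}+O_p\Big(\frac1{n\sqrt M}\Big).
$$
Now $\operatorname{tr}W=0$, $\operatorname{tr}W^2=M/D$ and $\operatorname{tr}W^3\ge0$. Testing (B.4) on $y$ yields
$$
C\log^2N\cdot\frac1M\sum_m\|x_m\|^2\ge\frac{c\,\alpha}{nD}-O_p(N^{-1/2}).
$$
The $O_p$ term does not depend on the fixed point. Since $\sum_m\|x_m\|^2\le\sum_m\|\widehat\theta^{(m)}\|^2$, the theorem follows. ∎

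### B.5. Proof of Theorem 4

Condition (C2) gives $\mu=0$, and (C1) gives $\|\nabla T(\theta)\|\le C\|\theta\|^{2k-3}$.

(a) For small $\alpha$, (C2) implies $\|\theta-\alpha\nabla\mathcal L(\theta)\|\le\|\theta\|(1-c\alpha\|\theta\|^{2k-2})$. For $1/N\le\rho_t\le3$, Theorem 3 and Lemma 2 then give
$$
\frac{\rho_{t+1}}{\rho_t}\le1-c\alpha_t\rho_t^{2k-2}+\Lambda^C\alpha_t\Big(\frac{\rho_t^{k-2}\|\pi\|}{\sqrt n}+\frac{\alpha_t\omega\rho_t^{2k-4}}n\Big)+h_t.
$$
Define
$$
a=\Lambda^{C}\big\{(\|\pi\|^2/n)^{1/(2k)}+(\alpha_0\omega/n)^{1/2}\big\},
$$
with $C$ large enough that the ratio is at most $1-c\alpha_t\rho_t^{2k-2}/2+h_t$ when $\rho_t>a$. By (C0), $a\le1$. The upper barrier keeps $\rho_t\le1.1$ for every schedule, so Theorem 3 applies at all times.

Once $\rho_t\le a$, it stays below $1.1a$. Before then, for a constant rate, the inequality $(1-x)^{-j}\ge1+jx$ gives
$$
\rho_{t+1}^{-(2k-2)}\ge(1-Ch_t)\rho_t^{-(2k-2)}+c\alpha.
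$$
Hence $\rho_t^{-(2k-2)}\ge c\alpha t$ during this period. Together with (2.8), this proves (a).

(b) Now $\|\pi\|/\sqrt n=N^{-1/2}$, $\omega=1/D$ and $\kappa\ge1/(4D)$. Suppose that
$$
\rho_t^k\ge\Lambda^CN^{-1/2}\tag{B.5}
$$
with $C$ sufficiently large. Take the inner product of (2.6) with $\bar\theta^{(t)}/\rho_t^2$, and use (C2).

The terms of (2.7) that involve $\|\pi\|$ and $r_t^2$ contribute at most $C\alpha_t\rho_t^{2k-2}$. So does the negative part of the bound on $\theta^\top\nabla T$. By (C0), the term involving $\omega$ is at most half the positive contribution of $\nabla T$. We obtain
$$
\frac{\rho_{t+1}}{\rho_t}\ge1-\rho_t^{2k-4}\Big(C\alpha_t\rho_t^2-\frac{c\,\alpha_t^2}{nD}\Big)-h_t.\tag{B.6}
$$
The expression in parentheses is a concave quadratic in $\alpha_t$, with maximum at most $C'nD\rho_t^4$. Whatever the learning rate, therefore,
$$
\rho_{t+1}/\rho_t\ge1-C'nD\rho_t^{2k}-h_t.
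$$
Put $u_t=\rho_t^{-2k}$. If $C'nD/u_t\le1/4$, the last inequality gives
$$
u_{t+1}\le(1+Ch_t)u_t+CnD.
$$
Otherwise the same bound follows from $\rho_{t+1}\ge\rho_t/2$. Since $u_0=1$ and $\sum_th_t\le1$, we get $u_t\le CnDt$ for $t\ge1$, provided (B.5) held at all earlier times.

This bound itself implies (B.5) when $t\le M/(D\Lambda^{C})$, with a larger $C$. The induction therefore closes. By (2.8), every client has norm at least $\rho_t/2$, which proves (b).

(c) Let $a=c\sqrt{\alpha/(nD)}$ with $c$ small. By the assumption on $\alpha$, (B.5) holds whenever $\rho_t\ge a/2$. For $a/2\le\rho_t<a$, inequality (B.6) gives $\rho_{t+1}\ge(1-h_t)\rho_t$. The lower barrier keeps $\rho_t\ge0.9a$, and (2.8) transfers this bound to every client. ∎
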